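# A Short Proof of the Unified Convergence Criterion for Majorizing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros (2021) gave one convergence criterion for a rational recurrence that contains the majorizing sequences of Newton, secant and Newton-type methods. His proof uses a family of recurrent functions. We replace that argument by a single identity, which shows that a geometric extrapolation of the limit decreases while the sequence increases. The criterion involves two functions $h$ and $g$, and its printed form needs a correction. We prove convergence under the inequality $g(\delta)\le 0$ that the original argument relies on, and we relax $h(\delta)=0$ to $h(\delta)\ge0$. The printed statement follows when $g(0)=0$. Two examples show that it can fail when $g(0)>0$. We also derive the extended Newton–Kantorovich theorem on convex domains, and show that its criterion is necessary as well as sufficient for the associated scalar sequence.

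**Keywords:** majorizing sequence; convergence criterion; Newton's method; Banach space

## 1. Introduction

Let $T_1,T_2$ be Banach spaces and $F:\Omega\subseteq T_1\to T_2$. Iterative methods for the equation
$$F(x)=0$$
are often analyzed by finding a nondecreasing real sequence $\{t_k\}$ with $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$. If $\{t_k\}$ converges, then so does $\{x_k\}$.

Argyros [1] treats the scalar sequences of several methods through one recurrence. Fix $a_1,\dots,a_6,b_1,\dots,b_6\ge0$ and starting values $0\le t_0\le t_1\le t_2$. Write $d_k=t_{k+1}-t_k$ and $\mu=d_1$. For $k\ge1$, let
$$t_{k+2}=t_{k+1}+\delta_kd_k,\qquad \delta_k=\frac{A_k}{1-B_k},\tag{1}$$
where
$$\begin{aligned}
A_k&=a_1d_k+a_2d_{k-1}+a_3t_{k+1}+a_4t_k+a_5t_{k-1}+a_6,\\
B_k&=b_1d_k+b_2d_{k-1}+b_3t_{k+1}+b_4t_k+b_5t_{k-1}+b_6.
\end{aligned}$$
We put $\delta_k=0$ whenever $A_k=0$. In [1], the term $t_2$ is computed from $t_{-1},t_0,t_1$ with a separate set of parameters $\bar a_i,\bar b_i$. Only its value matters here.

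The main result of [1], its Theorem 2, is a criterion for the convergence of (1). The proof uses the method of recurrent functions, developed earlier in papers such as [2,3]; general majorizing sequences also appear in [4]. It has four steps:

1. Each term of the sequence is bounded by a geometric sum.
2. These bounds are inserted into (1), producing one polynomial $f_k$ for each index.
3. The difference $f_{k+1}-f_k$ is factored, which yields a cubic $h$.
4. At a root $\delta$ of $h$, the common value of the $f_k$ is found from the limit $g=\lim f_k$.

We address three questions.

- Q1 Can these four steps be avoided?
- Q2 Which sign conditions on $h$ and $g$ does the conclusion require?
- Q3 Is the resulting criterion sharp for Newton's majorizing sequence?

Our answers come from following the single quantity
$$r_k=t_k+\frac{d_k}{1-\delta}.$$
This is the limit the sequence would have if its steps shrank by exactly the factor $\delta$ from index $k$ on. One substitution shows that $r_k$ cannot increase. No auxiliary polynomials, geometric sums or limit of functions are needed.

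The functions $h$ and $g$, and the aim of proving $\delta_k\le\delta$, are taken from [1]. The term $d_k/(1-\delta)$ is the familiar tail bound from the contraction principle. Arguing through an invariant region is also an established idea; see Potra and Pták [5] and the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [6]. Galperin [7] studies convergence domains of majorizing recurrences through functional equations, and Argyros and Ren [8] simplify Kantorovich's theorem using telescopic series. Our contribution is the identity (6) below and its use for the general recurrence (1).

Section 2 contains the proof and its specializations. Section 3 gives examples, including two counterexamples to the printed form of the criterion. Section 4 concludes.

## 2. Majorizing Sequences and Convergence Analysis

For $t\in[0,1)$, put $c_i(t)=a_i+tb_i$ and $c(t)=c_3(t)+c_4(t)+c_5(t)$. Define
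$$h(t)=c_3(t)t^2+c_4(t)t+c_5(t)-(1-t)\bigl(c_1(t)t+c_2(t)\bigr),\tag{2}$$
$$g(t)=c(t)\Bigl(t_1+\frac{\mu}{1-t}\Bigr)+c_6(t)-t.\tag{3}$$

**Remark 1.** Expanding (2) gives exactly the cubic (14) of [1]. The function (3) is the limit of the recurrent functions obtained from (1), as Equation (28) of [1] requires. The displayed formula (15) for $g$ in [1] has misprints in the terms containing $a_4,a_5,b_5$. Likewise, its formula (16) for $\delta_k$ has $t_{k-1}$ in place of $t_{k+1}$ in the terms containing $a_3,b_3$. We use (1) and (3) throughout.

**Theorem 1.** *Suppose that $\delta\in(0,1)$ satisfies*
$$0\le\delta_1\le\delta,\qquad h(\delta)\ge0,\qquad g(\delta)\le0,\tag{4}$$
*and set $s=t_1+\mu/(1-\delta)$. Then the sequence (1) is well defined and nondecreasing, and it converges to its least upper bound $t^*\in[t_1,s]$. Moreover,*
$$0\le\delta_k\le\delta\quad\text{and}\quad t_k\le t^*\le r_{k+1}\le r_k\le s\qquad(k\ge1).$$
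*For $k\ge2$, the denominator $1-B_k$ is positive unless $A_k=g(\delta)=0$.*

**Proof.** Evaluate $c$ and all $c_i$ at $\delta$. By definition, $r_1=s$ and
$$(1-\delta)(r_j-r_{j+1})=\delta d_j-d_{j+1}=(\delta-\delta_j)d_j.\tag{5}$$
Let $k\ge2$, and assume that $0\le\delta_j\le\delta$ for $1\le j<k$. Then $d_0,\dots,d_k\ge0$, and (5) gives $r:=r_{k-1}\le s$. Put
$$u=\frac{d_{k-1}}{1-\delta}\ge0,\qquad \varepsilon=\delta d_{k-1}-d_k\ge0,$$
so that
$$t_{k-1}=r-u,\qquad t_k=r-\delta u,\qquad t_{k+1}=r-\delta^2u-\varepsilon.$$
Substitute these into $A_k+\delta B_k=c_1d_k+c_2d_{k-1}+c_3t_{k+1}+c_4t_k+c_5t_{k-1}+c_6$. The coefficient of $u$ is $-h(\delta)$, and we obtain
$$A_k+\delta B_k-\delta=g(\delta)-c\,(s-r)-h(\delta)\,u-(c_1+c_3)\,\varepsilon.\tag{6}$$
The three subtracted terms are nonnegative. Hence
$$\delta(1-B_k)\ge A_k-g(\delta)\ge A_k\ge0.$$
This proves the assertion about the denominator and gives $0\le\delta_k\le\delta$, completing the induction. Thus $t_k$ is nondecreasing, $r_k$ is nonincreasing, and $t_k\le r_k\le s$. The remaining claims follow. $\square$

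We now compare (4) with the hypotheses as printed in [1].

**Corollary 1.** *Suppose, as in Theorem 2 of [1], that $h$ and $g$ have smallest zeros $\delta$ and $\lambda$ in $(0,1)$, and that*
$$0\le\delta_1\le\delta<\lambda.\tag{7}$$

*(a) If $g(0)=0$, then $g(\delta)<0$, and all conclusions of Theorem 1 hold.*

*(b) If $g(0)>0$, then $g(\delta)>0$. If in addition $h(\lambda)\ge0$, the conclusions of Theorem 1 hold with $\lambda$ in place of $\delta$.*

**Proof.** We have $g(0)=(a_3+a_4+a_5)t_2+a_6\ge0$. If this number is zero, then $a_6=0$, and either $a_3=a_4=a_5=0$ or $t_1=\mu=0$. In both cases,
$$\frac{g(t)}t=(b_3+b_4+b_5)\Bigl(t_1+\frac\mu{1-t}\Bigr)+b_6-1.$$
This function is constant or strictly increasing. It has a smallest zero in $(0,1)$, so it is not constant. Therefore $g(\delta)<0$, and Theorem 1 applies.

If $g(0)>0$, then $g>0$ on $[0,\lambda)$ by continuity. When $h(\lambda)\ge0$, the number $\lambda$ satisfies (4). $\square$

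**Remark 2.** The proof in [1] reduces its induction step to $g(\delta)\le0$; see Remark 2 and Equations (27) and (28) there. It infers this inequality from $\delta<\lambda$. By Corollary 1, the inference is valid exactly when $g(0)=0$. For $g(0)>0$, the printed theorem is false in general, as Examples 1 and 2 show.

Theorem 1 covers every case in which the argument of [1] is valid. It also allows $h(\delta)>0$, and it does not require either function to have a zero.

The condition on $g$ cannot be discarded. If $h(\delta)=0$ and $\delta_1=\delta$, then (6) at $k=2$ reads $A_2+\delta B_2-\delta=g(\delta)$. Provided $B_2<1$, the inequality $\delta_2\le\delta$ is then equivalent to $g(\delta)\le0$.

**Remark 3.** Suppose that $a_2=a_5=b_2=b_5=0$ and $h(\delta)=0$. With $u=d_k/(1-\delta)$, substitute $t_k=r_k-u$ and $t_{k+1}=r_k-\delta u$ into $A_k+\delta B_k$. The coefficient of $u$ is $-h(\delta)/\delta=0$, so
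$$A_k+\delta B_k-\delta=g(\delta)-c(\delta)(s-r_k)\qquad(k\ge1).\tag{8}$$
Take $k=1$. If $B_1<1$, the conditions $\delta_1\le\delta$ and $g(\delta)\le0$ are equivalent. In this case (4) reduces to one inequality.

We next specialize the parameters.

**Case 1: Newton's method.** Let $\eta,\ell_0,\ell>0$. Put $L_0=\ell_0$ and $L_k=\ell$ for $k\ge1$. Consider
$$t_0=0,\qquad t_1=\eta,\qquad t_{k+2}=t_{k+1}+\frac{L_kd_k^2}{2(1-\ell_0t_{k+1})}\quad(k\ge0),\tag{9}$$
and the quantity used in [1], whose form goes back to [3]:
$$H=\frac\eta8\Bigl(4\ell_0+\sqrt{\ell_0\ell+8\ell_0^2}+\sqrt{\ell_0\ell}\Bigr).$$

**Theorem 2.** *All denominators in (9) are positive if and only if $H\le\frac12$. In that case $\{t_k\}$ increases strictly to a limit $t^*\le1/\ell_0$, and $t^*<1/\ell_0$ when $H<\frac12$.*

**Proof.** Both conditions imply $x:=\ell_0\eta<1$, so we assume this. Then $\mu>0$, and (9) has the form (1) with $a_1=\ell/2$, $b_3=\ell_0$ and all other parameters zero. With $\rho=\ell/\ell_0$,
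$$h(t)=\frac{\ell_0t}2\bigl(2t^2-\rho(1-t)\bigr).$$
Let $w=(\sqrt\rho+\sqrt{\rho+8})/4$, the positive root of $2w^2=\sqrt\rho\,w+1$, and let $\delta=\sqrt\rho/(2w)$. Then $1-\delta=1/(2w^2)$, so $\delta\in(0,1)$ and $h(\delta)=0$. Also,
$$2H=(1+w)x,\qquad \ell_0s=x+\frac{w^2x^2}{1-x}.$$
Hence $\ell_0s\le1$ is equivalent to $wx\le1-x$, that is, to $H\le\frac12$. The same holds with strict inequalities. Since $g(\delta)=\delta(\ell_0s-1)$, identity (8) becomes
$$A_k-\delta(1-B_k)=\delta(\ell_0r_k-1).\tag{10}$$

Suppose that $H\le\frac12$. Then $g(\delta)\le0$, and (10) gives $0<A_1\le\delta(1-B_1)$. Theorem 1 therefore applies, and $t^*\le s$. If $d_k>0$, then $A_k=\ell d_k/2>0$, so $1-B_k>0$ and $d_{k+1}>0$. Thus all steps and denominators are positive.

Suppose instead that $H>\frac12$ and that all denominators are positive. Then $t_k$ increases to some $t^*\le1/\ell_0$, and $r_k\to t^*$. However, $\ell_0r_1>1$. Whenever $\ell_0r_k>1$, (10) gives $\delta_k>\delta$, and then (5) gives $r_{k+1}>r_k$. Hence $t^*\ge r_1>1/\ell_0$, a contradiction. $\square$

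The extended Newton–Kantorovich theorem [1] (Theorem 4) now follows by the classical majorant argument [9]. We write $U(x,R)$ and $U[x,R]$ for open and closed balls.

**Theorem 3.** *Let $\Omega$ be convex, and let $F$ be Fréchet differentiable on $\Omega$. Suppose that $x_0\in\Omega$, that $F'(x_0)$ has a bounded inverse, and that*
$$\begin{aligned}
&\|F'(x_0)^{-1}F(x_0)\|\le\eta,\\
&\|F'(x_0)^{-1}(F'(v)-F'(x_0))\|\le\ell_0\|v-x_0\| &&(v\in\Omega),\\
&\|F'(x_0)^{-1}(F'(v)-F'(v'))\|\le\ell\|v-v'\| &&(v,v'\in\Omega\cap U(x_0,1/\ell_0)).
\end{aligned}$$
*Suppose also that $H\le\frac12$ and $U[x_0,t^*]\subseteq\Omega$, where $t^*$ is the limit of (9). Then the iterates $x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)$ are well defined and converge to a zero $x^*\in U[x_0,t^*]$ of $F$. They satisfy $\|x_1-x_0\|\le d_0$ and, for $k\ge0$,*
$$\|x_{k+2}-x_{k+1}\|\le\frac{L_k\|x_{k+1}-x_k\|^2}{2(1-\ell_0\|x_{k+1}-x_0\|)}\le d_{k+1},\qquad \|x^*-x_k\|\le t^*-t_k.\tag{11}$$
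*There is no other zero in $\Omega\cap U(x_0,2/\ell_0-t^*)$, and in particular none in $\Omega\cap U(x_0,1/\ell_0)$.*

**Proof.** Replacing $F$ by $F'(x_0)^{-1}F$, we may assume that $F'(x_0)=I$. Suppose that $\|x_{j+1}-x_j\|\le d_j$ for $j\le k$, as is true for $k=0$. Then the segment from $x_k$ to $x_{k+1}$ lies in $U[x_0,t_{k+1}]$, which is contained in $\Omega\cap U(x_0,1/\ell_0)$ by Theorem 2.

Since $\|I-F'(x_{k+1})\|\le\ell_0\|x_{k+1}-x_0\|<1$, the Neumann series shows that $F'(x_{k+1})$ is invertible, with
$$\|F'(x_{k+1})^{-1}\|\le\frac1{1-\ell_0\|x_{k+1}-x_0\|}.$$
The mean value inequality, with the center condition when $k=0$, gives
$$\|F(x_{k+1})\|=\|F(x_{k+1})-F(x_k)-F'(x_k)(x_{k+1}-x_k)\|\le\frac{L_k}2\|x_{k+1}-x_k\|^2.$$
Multiplying the two bounds proves the first part of (11) and completes the induction. Thus $\{x_k\}$ is Cauchy, and its limit satisfies $\|x^*-x_k\|\le t^*-t_k$. The last display and continuity give $F(x^*)=0$.

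If $y\in\Omega$ is a zero of $F$, apply the mean value inequality to $v\mapsto v-F(v)$ on the segment from $x^*$ to $y$:
$$\|y-x^*\|\le\frac{\ell_0}2\bigl(\|y-x_0\|+t^*\bigr)\|y-x^*\|.$$
This forces $y=x^*$ when $\|y-x_0\|<2/\ell_0-t^*$. $\square$

**Remark 4.** Convexity is used tacitly in the uniqueness proof of [1]. If $H<\frac12$, then $x^*$ lies in the open ball $U(x_0,1/\ell_0)$, as stated there. If $H=\frac12$, it may lie on the boundary; see Example 3.

For the other two methods analyzed in [1], we record the scalar criteria.

**Case 2: Secant method.** The majorizing sequence has $a_1=a_2=\ell/2$, $b_3=b_4=\ell_0/2$ and $b_6=\ell_0\beta/2$, where $\beta=t_0$ and $\ell_0,\ell>0$. The other parameters vanish. Then $2h(t)=(1+t)\bigl(\ell_0t^2-\ell(1-t)\bigr)$. Theorem 1 gives convergence if
$$0\le\delta_1\le\delta=\frac{2\ell}{\ell+\sqrt{\ell^2+4\ell_0\ell}}\qquad\text{and}\qquad\ell_0\Bigl(s+\frac\beta2\Bigr)\le1.$$

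**Case 3: Newton-type methods.** In the majorizing sequence, only $a_1,a_4,a_6,b_3,b_6$ can be nonzero, so Remark 3 applies. If $B_1<1$ and $h$ has a zero $\delta\in(0,1)$, then $\delta_1\le\delta$ alone implies convergence. This includes $g(0)>0$, the situation in which (7) has the wrong sign.

## 3. Numerical Experiments

In the first two examples, the printed formulas of [1] for $g$ and $\delta_1$ agree with ours. The failures are therefore independent of the misprints in Remark 1. Parameters that are not listed are zero, and $t_{-1}=0$.

**Example 1** (under (7), the bound $s$ can fail). Take $a_2=\frac1{22}$, $a_6=\frac9{22}$, $b_4=\frac1{11}$ and $(t_0,t_1,t_2)=(0,1,2)$. In the notation of [1], this value of $t_2$ comes from $\bar a_6=1$. Then
$$\delta_k=\frac{9+d_{k-1}}{22-2t_k},\qquad h(t)=\frac{(2t-1)(t+1)}{22},\qquad g(t)=\frac{(5t-3)(4t-3)}{22(1-t)}.$$
Thus $\delta_1=\delta=\frac12<\lambda=\frac35$. Condition (7) holds, and $s=3$. The next terms are as follows.

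| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\delta_{k-2}$ | $1/2$ | $5/9$ | $19/34$ | $167/296$ |
| $t_k$ | $2.5$ | $2.7777\ldots$ | $2.9330\ldots$ | $3.0205\ldots$ |

Hence $t_6>s$. Since $h(\frac35)>0$, Corollary 1(b) gives convergence with the valid bound $t^*\le\frac72$.

**Example 2** (under (7), the sequence need not exist). Take $a_5=\frac16$, $b_2=1$ and $(t_0,t_1,t_2)=(\frac12,1,2)$, which comes from $\bar a_6=2$. Then
$$h(t)=t^2-t+\frac16,\qquad g(t)=\frac{(2t-1)(3t-2)}{6(1-t)}.$$
Condition (7) holds, because
$$\delta_1=\frac16<\delta=\frac{3-\sqrt3}6<\lambda=\frac12.$$
But $d_2=A_2=\frac16$ and $B_2=1$, so $t_4$ is undefined.

**Example 3** (the boundary case of Theorem 3). Let $F(x)=(1-x)^2/2$ on $\mathbb R$, with $x_0=0$. Then $\eta=\frac12$, $\ell_0=\ell=1$ and $H=\frac12$. We have $x_k=t_k=1-2^{-k}$, $\delta=\frac12$ and $r_k=1$ for all $k\ge1$. The only zero of $F$ is at distance exactly $1/\ell_0$ from $x_0$.

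## 4. Conclusions

The unified criterion says that the intervals $[t_k,r_k]$ are nested, and identity (6) proves this in one induction step. The hypotheses used are $0\le\delta_1\le\delta$, $h(\delta)\ge0$ and $g(\delta)\le0$. The printed condition $\delta<\lambda$ implies the last of these when $g(0)=0$, and it must be corrected when $g(0)>0$. For Newton's majorizing sequence, the same quantity $r_k$ shows that the criterion $H\le\frac12$ is exact.
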